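# Isotonic Calibration Is Parametric under Multiclass Posterior Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate shift with posterior drift links each target class probability to its source counterpart through an unknown increasing function. With two classes, learning this link from $n$ target labels has squared error of order $n^{-2/3}$. We ask what happens when the assumption is made for each of $K\ge3$ classes. Under a pairwise nondegeneracy condition, isotonic regression constrained to sum to one at the sample points has squared error of order $1/n$. It has no tuning parameter, uses only the rankings given by the source model, and allows $K$ to exceed the number of features. A second estimator tolerates inexact rankings and inexact monotonicity. We also find how far a single fitted probability can move. When the posteriors fill the simplex, the rankings of $N$ unlabeled points determine all of their class probabilities, up to a common affine map, with worst-case error $N^{-1}\exp\{(1+o(1))\sqrt{2\log(K-1)\log N}\}$. The constant in the exponent is exact.

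## 1 INTRODUCTION

A classifier moved to a new population may rank instances correctly while reporting the wrong probabilities. Scott (2019) formalized this for two classes as *covariate shift with posterior drift* (CSPD). Wang and Qiao (2025) imposed the assumption class by class in a multicategory problem, and built on it a weighted conformal classifier in the manner of Tibshirani et al. (2019). Their weights depend on the unknown drift. They also remark that, with more than two classes, CSPD for one class no longer implies CSPD for the others. This suggests a question. *How much freedom is left when all the classes drift monotonically, and how many target labels are needed to learn it?*

Learning a monotone link is the problem of recalibration. The standard multiclass method fits one isotonic regression per class and normalizes afterwards (Zadrozny and Elkan, 2002). The benchmark for a monotone link is squared error $n^{-2/3}$ (Groeneboom and Jongbloed, 2014). Sun et al. (2023) obtain this rate for binning, and obtain $1/n$ in the target sample size by assuming label shift, a parametric model. Other multiclass extensions have been proposed by Berta et al. (2024), Arad and Rosset (2025) and Bao et al. (2026). We know of no result giving a parametric rate for unrestricted monotone links.

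Exact rigidity has classical precedents. Coordinatewise maps of a whole simplex with at least three vertices are affine under mild regularity (Aczél et al., 1984). Web geometry bounds the dimension of the space of additive relations among smooth functions (Pereira and Pirio, 2015). These results concern identities that hold everywhere. An estimator enforces the identity at only $n$ points, and its feasible set has dimension $(K-1)n$. Recovering points from rankings is also the subject of ordinal embedding and unfolding (Arias-Castro, 2017; Ellenberg and Jain, 2019; Arias-Castro et al., 2023). The convergence rates there concern comparisons of distances.

**Contributions.** We prove that sum-constrained isotonic regression attains the optimal rate $1/n$ under multiclass CSPD (Theorem 1). We give an estimator whose absolute error is of order $n^{-1/2}$ plus terms linear in the source error and in the violation of CSPD (Theorem 2). We determine the worst-case freedom of the feasible set, including the constant in its exponent (Theorem 3). When the target posteriors fill the simplex, this yields prediction sets with conditional coverage error $N^{-1+o(1)}$ from unlabeled data alone (Corollary 1).

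## 2 BACKGROUND

### 2.1 Notations and Settings

Let $P$ and $Q$ be the source and target laws of $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$. Their posterior vectors $\eta_P(x)$ and $\eta_Q(x)$ lie in the probability simplex $\Delta$. For $X\sim Q_X$, put $V=\eta_P(X)$. Let $\mu$ be the law of $V$, with marginals $\mu_j$ and pair marginals $\mu_{jk}$. For an i.i.d. target sample $(X_i,Y_i)$, write $V_{ij}=\eta_{P,j}(X_i)$.

For a tuple $h=(h_1,\dots,h_K)$ of univariate functions, define
$$\Sigma h=\sum_j h_j(V_j),\qquad \|h\|_p^p=\sum_j\mathbb E|h_j(V_j)|^p .$$
Let $\mathcal F$ be the set of tuples of nondecreasing functions from $\mathbb R$ to $[0,1]$, and let
$$\mathcal N=\{h:\|h\|_1<\infty,\ \Sigma h=0\text{ a.s.}\},\qquad 
\mathcal M_n=\Big\{f\in\mathcal F:\sum_j f_j(V_{ij})=1\text{ for all }i\le n\Big\}.$$
Positive constants $c,C$ may change between lines. They depend only on $K$, $\mu$ and parameters held fixed in a proof.

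### 2.2 Covariate Shift with Posterior Drift

Class $j$ satisfies CSPD if $\eta_{P,j}$ is a strictly increasing function of $\eta_{Q,j}$. When every class does,
$$\eta_{Q,j}(X)=\psi_j(V_j)\quad\text{for all } j,\qquad\text{with }\psi\in\mathcal F\text{ and }\Sigma\psi=1. \tag{1}$$
We use only (1). The generalized assumption of Wang and Qiao (2025), g-CSPD at a given level, asks for just one common upper level set of $\eta_{P,j}$ and $\eta_{Q,j}$.

## 3 METHODOLOGY

### 3.1 Rigidity of the Drift

We make two assumptions on every pair of classes $j\ne k$.

**(A)** The law $\mu_j$ has no atoms, and $\mu_{jk}\ll\mu_j\otimes\mu_k$.

**(B)** Uniformly over Borel sets, $\mu_{jk}(A\times B)=o(\mu_j(A)+\mu_k(B))$ as $\mu_j(A)+\mu_k(B)\to0$.

Assumption (A) prevents one class probability from determining another, so it forces $K\ge3$. Assumption (B) says that rare values of two class probabilities do not tend to occur together. A special case is the following.

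**(C)** $K\ge3$, and $\mu$ has a density bounded above and away from zero on $\Delta$.

**Proposition 1.** Assumptions (A) and (B) hold in each of the following cases.

1. The $\mu_j$ have no atoms, and each $\mu_{jk}$ has a square-integrable density with respect to $\mu_j\otimes\mu_k$. This includes (C).
2. The dimension is $d\ge2$, and $Q_X$ has a density bounded above and away from zero on its support $\mathcal X$, the closure of a bounded connected open set. The map $\eta_P$ is $C^1$ near $\mathcal X$ and satisfies these conditions:
   - The sets $E_j$ where $\eta_{P,j}$ attains its maximum or minimum on $\mathcal X$ are finite and pairwise disjoint.
   - $\nabla\eta_{P,j}\neq0$ on $\mathcal X\setminus E_j$.
   - For $k\neq j$, the set $D_{jk}\subset\mathcal X$ where $\nabla\eta_{P,j}$ and $\nabla\eta_{P,k}$ are linearly dependent meets each level set of $\eta_{P,j}$ in a set of zero $(d-1)$-dimensional measure.

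**Lemma 1.** Under (A) and (B), $\mathcal N$ is finite dimensional, and there is a bounded linear projection $\Pi$ onto $\mathcal N$ with
$$\|h-\Pi h\|_1\le C\,\mathbb E|\Sigma h|\qquad\text{whenever }\|h\|_1<\infty. \tag{2}$$
Suppose also that $\mu$ has a density locally bounded away from zero on a connected, relatively open subset of $\Delta$ of full measure. Then $\mathcal N$ consists of the tuples $h_j(t)=at+b_j$ with $a+\sum_jb_j=0$.

In the latter case, CSPD for all classes forces $\eta_Q=a\eta_P+b$. Inequality (2) is an $L^1$ counterpart of the closedness of additive function spaces in $L^2$, familiar from Breiman and Friedman (1985). All proofs are in Appendix A.

### 3.2 Sum-Constrained Isotonic Regression

Suppose that the source model supplies scores $s_j(x)$, each an unknown strictly increasing function of $\eta_{P,j}(x)$.

> **Algorithm 1.**
> **Input:** scores $s_j(X_i)$ and labels $Y_i$ for $i\le n$.
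> 1. Minimize $\sum_{i,j}(\mathbf 1\{Y_i=j\}-q_{ij})^2$ over $q_1,\dots,q_n\in\Delta$, subject to $q_{ij}\le q_{i'j}$ whenever $s_j(X_i)\le s_j(X_{i'})$.
> 2. Extend each fitted column to any nondecreasing $[0,1]$-valued function of $s_j$.

This is a convex quadratic program. Its constraint set is not new: as we recall, Sood's *rank-preserving calibration* software uses it to match predictions to class totals. The program sees only rankings, so we may take $s_j=V_j$ and regard the output as a least squares fit $\hat f$ over $\mathcal M_n$.

**Lemma 2.** Assume (A) and (B), and let $x>0$. With probability at least $1-e^{-x}$, every $f\in\mathcal M_n$ satisfies $\mathbb E|\Sigma f-1|\le C(1+x)/n$.

**Theorem 1.** Assume (A), (B) and (1). For every $n$ and $x>0$, with probability at least $1-e^{-x}$,
$$\|\hat f-\psi\|_2^2\le \frac{C(1+x)}{n}.$$
The constant does not depend on $\psi$. In particular, $\mathbb E\|\hat f-\psi\|_2^2\le C/n$.

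The rate is minimax optimal. Indeed, the two drifts $\eta_Q=\frac12(V+\frac1K\mathbf 1)\pm cn^{-1/2}(e_1-e_2)$ give sample laws with bounded Kullback–Leibler divergence. For $K=2$ and uniform $V_1$, every monotone link is possible, and the minimax rate is the classical $n^{-2/3}$.

### 3.3 Estimated Scores and Generalized Drift

Now let the scores be arbitrary, and fixed independently of the target sample. Suppose that $|\gamma_j(s_j(X))-V_j|\le\delta$ for some unknown strictly increasing functions $\gamma_j$. This holds if the source posterior is estimated uniformly to within $\delta$. We drop (1) and measure its violation by
$$\tau=\inf_{\psi\in\mathcal F}\sum_j\mathbb E|\eta_{Q,j}(X)-\psi_j(V_j)|.$$
With $s_{ij}=s_j(X_i)$, let $\tilde f$ minimize over $\mathcal F$ the criterion
$$L_n(f)=\frac1n\sum_i\Big|\sum_jf_j(s_{ij})-1\Big|+\sum_j\sup_t\Big|\frac1n\sum_i\big(\mathbf 1\{Y_i=j\}-f_j(s_{ij})\big)\mathbf 1\{s_{ij}>t\}\Big|.$$
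This is a linear program in the fitted values.

**Theorem 2.** Assume (A) and (B), and suppose that each $\mu_j$ has a bounded density. Then
$$\sum_j\mathbb E\big|\tilde f_j(s_j(X))-\eta_{Q,j}(X)\big|\le C\big(n^{-1/2}+\delta+\tau\big).$$

Suppose, for instance, that g-CSPD holds at thresholds that cut each $V_j$ into cells of probability at most $1/M$. The ranges of $\eta_{Q,j}$ on these cells are disjoint and ordered, so their lengths sum to at most one. Hence $\tau\le K/M$.

Both theorems bear on set-valued classification. The class-conditional weight used by Wang and Qiao is
$$w^j\ \propto\ \frac{dQ_X}{dP_X}\,\frac{\eta_{Q,j}}{\eta_{P,j}} .$$
If $\eta_P$ and $dQ_X/dP_X$ are known, substituting $\hat f_j$ for $\eta_{Q,j}$ and normalizing estimates $w^j$ in $L^1(P_{X|Y=j})$ at rate $n^{-1/2}$. Also, given an estimate $\hat q(x)\in\Delta$, one can form a randomized label set of $\hat q(x)$-mass $1-\alpha$, as in Romano et al. (2020). Its coverage given $X=x$ differs from $1-\alpha$ by at most $\frac12\sum_j|\hat q_j(x)-\eta_{Q,j}(x)|$.

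## 4 ASYMPTOTIC PROPERTIES

The set $\mathcal M_N$ involves no labels. Under (C), Lemmas 1 and 2 place its members within $O_P(1/N)$ of affine maps on average. To see how far one instance can deviate, define
$$R_N=\sup_{f\in\mathcal M_N}\ \inf_{a+\sum_jb_j=1}\ \max_{i\le N,\,j\le K}\big|f_j(V_{ij})-aV_{ij}-b_j\big|.$$

**Theorem 3.** Under (C),
$$\frac{\log(NR_N)}{\sqrt{\log N}}\longrightarrow\sqrt{2\log(K-1)}\qquad\text{in probability.}$$

Thus $NR_N$ outgrows every power of $\log N$, but grows more slowly than any positive power of $N$. The proof follows a cascade. Raising one value by $u/N$ pushes up about $u$ neighbors in that class's ranking. Each neighbor restores its sum by lowering its other $K-1$ coordinates, and these changes push further neighbors. The cascade touches about
$$\prod_{g\ge0}\max\{1,u(K-1)^{-g}\}\approx\exp\Big\{\frac{\log^2u}{2\log(K-1)}\Big\}$$
points. It is feasible until this number reaches $N$.

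**Corollary 1.** Suppose that the law of $\eta_Q(X)$ satisfies (C), and that each $s_j$ is a strictly increasing function of $\eta_{Q,j}$. Given $N$ unlabeled target points, let $\hat q$ maximize
$$J(q)=N^{-2}\sum_{i,i'}(q_{i1}-q_{i'1})\,\mathrm{sign}(s_{i1}-s_{i'1})$$
under the constraints of Algorithm 1. Then
$$\max_{i,j}|\hat q_{ij}-\eta_{Q,j}(X_i)|\le N^{-1}\exp\big\{(1+o_P(1))\sqrt{2\log(K-1)\log N}\big\}.$$
The same bound holds, simultaneously at all $N$ points, for the conditional coverage error of the randomized sets formed from $\hat q$.

## 5 EXAMPLES

**Many classes and two features.** Let $X$ be uniform on the unit disc, and let $\eta_{P,j}(x)\propto\exp(\beta\langle u_j,x\rangle)$, where the vectors $u_j$ are pairwise nonparallel and sum to zero. For small $\beta>0$,
$$\nabla\log\eta_{P,j}=\beta\{u_j+O(\beta)\}.$$
The gradients are therefore never parallel. The extrema lie on the circle near $\pm u_j/|u_j|$, and there are finitely many by analyticity. Proposition 1 applies for every $K\ge3$.

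When $K\ge4$, choose $\lambda\ne0$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_ju_j=0$. Then $\psi_j(t)=t+\epsilon\lambda_j\log t$ is a valid nonaffine drift for small $\epsilon$. Algorithm 1 attains rate $1/n$ without being told that such drifts exist.

**One informative feature.** In the simulation of Wang and Qiao (2025), the posterior depends on a single coordinate. It lies on a curve, so (A) fails. This is what allows their power-function drifts to be monotone in all three classes, which Lemma 1 rules out under (C).

## 6 CONCLUSION

For nondegenerate multiclass posteriors, class-wise monotone drift is a finite-dimensional model. Enforcing normalization on the sample is enough to learn it at the parametric rate.

The results have limits. The constant in (2) comes from compactness, and we do not quantify its dependence on $K$ or $\mu$. Assumption (B) can fail when two classes have their extreme probabilities at the same feature values. The lower bound in Theorem 3 concerns the feasible set, and is not a lower bound for every estimator. We report no numerical experiments.

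## A PROOFS

Write $\mathbb P_n$ for the sample average. For a function class $\mathcal H$ and independent random signs $\sigma_i$, let
$$\mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|n^{-1}\sum_i\sigma_ih(Z_i)\Big|.$$
We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991), together with two further results.

*Subsequence splitting* (Kadec–Pełczyński; see Albiac and Kalton, 2006, Section 5.2). A bounded sequence in $L^1$ of a probability space has a subsequence of the form $u^n+z^n$, where $(u^n)$ is uniformly integrable and $\Pr(z^n\neq0)\to0$.

*Concentration* (Bartlett et al., 2005, Theorem 2.1). If all members of $\mathcal H$ are bounded in absolute value by $b$ and have variance at most $v$, then with probability at least $1-e^{-x}$,
$$\sup_{h\in\mathcal H}(\mathbb E-\mathbb P_n)h\le4\mathfrak R_n(\mathcal H)+\sqrt{2vx/n}+3bx/n. \tag{3}$$

### A.1 Proof of Proposition 1

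*Case 1.* Let $p=d\mu_{jk}/d(\mu_j\otimes\mu_k)$. By Cauchy–Schwarz,
$$\mu_{jk}(A\times B)\le\sqrt{\mu_j(A)\mu_k(B)}\ \|p\mathbf 1_{A\times B}\|_{L^2(\mu_j\otimes\mu_k)}.$$
The last factor tends to zero with the product measure of $A\times B$, which gives (B).

Under (C), the Lebesgue densities of $\mu_{jk}$ and $\mu_j$ are comparable to $(1-u-v)^{K-3}$ and $(1-u)^{K-2}$. Since $(1-u-v)^2\le(1-u)(1-v)$ on the support,
$$\|p\|_{L^2}^2\le C\iint_{u+v\le1}\frac{du\,dv}{(1-u)(1-v)}<\infty.$$

*Case 2.* Away from $E_j$, the function $\eta_{P,j}$ can be used as a local coordinate. Every value in the interior of its range is attained in the interior of $\mathcal X$, by connectedness. Hence $\mu_j$ has a density bounded away from zero on compact subintervals of that open range.

Fix $\gamma>0$. Let $D\subset\mathcal X\setminus E_j$ be compact and null in every level set of $\eta_{P,j}$. Take compact neighborhoods of $D$ decreasing to $D$. In each of finitely many compact coordinate patches, their slice measures are upper semicontinuous in the level and decrease to zero. By Dini's theorem the convergence is uniform. So $D$ has an open neighborhood $W$ with $Q_X(W\mid V_j)\le\gamma$ almost surely.

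Apply this three times: to $E_k$ with class $j$; to $E_j$ with class $k$, obtaining a neighborhood $W'$; and to $D_{jk}\setminus W'$ with class $j$. The complement of the three neighborhoods is compact, avoids $E_j\cup E_k$, and has independent gradients. Its contribution to $\mu_{jk}$ is therefore at most $C_\gamma\,\mu_j\otimes\mu_k$. The remaining contribution gives $A\times B$ mass at most $2\gamma\mu_j(A)+\gamma\mu_k(B)$. Since $\gamma$ is arbitrary, (A) and (B) follow. ∎

### A.2 Proof of Lemma 1

We first show that a bounded sequence $h^n$ with $\mathbb E|\Sigma h^n|\to0$ has a norm-convergent subsequence.

Split each coordinate along a subsequence, so that $h^n=u^n+z^n$. The function $\Sigma z^n=\Sigma h^n-\Sigma u^n$ vanishes outside an event whose probability tends to zero. Uniform integrability of $u^n$ gives $\mathbb E|\Sigma z^n|\to0$. On the other hand, for real numbers,
$$\Big|\sum_jz_j\Big|\ge\sum_j|z_j|-2\sum_{j<k}\min(|z_j|,|z_k|),$$
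and (B) gives
$$\mathbb E\min(|z^n_j|,|z^n_k|)=\int_0^\infty\Pr(|z^n_j|>t,\ |z^n_k|>t)\,dt=o(1)\|z^n\|_1.$$
Thus $\|z^n\|_1\to0$, and $h^n$ is uniformly integrable. By the Dunford–Pettis theorem, we may assume that it converges weakly.

Now write
$$h^n_j=\mathbb E[\Sigma h^n\mid V_j]-\sum_{k\ne j}\mathbb E[h^n_k(V_k)\mid V_j].$$
The first term tends to zero. By (A), each remaining term is $\int p(\cdot,v)h^n_k(v)\,d\mu_k(v)$ for a density $p$. With $\min(p,M)$ in place of $p$, this converges pointwise and boundedly, hence in $L^1$. The error of this replacement is at most $\int|h^n_k|e_M\,d\mu_k$, where
$$e_M(v)=\int(p(u,v)-M)_+\,d\mu_j(u)\le1 .$$
Since $e_M\to0$ almost everywhere, uniform integrability makes the error small uniformly in $n$. This proves norm convergence.

The unit ball of $\mathcal N$ is therefore compact. So $\mathcal N$ is finite dimensional and admits a bounded projection $\Pi$. If (2) failed, there would be unit vectors $h^n\in\ker\Pi$ with $\mathbb E|\Sigma h^n|\to0$. A limit point would be a unit vector in $\mathcal N\cap\ker\Pi=\{0\}$, which is impossible.

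For the last assertion, let $h\in\mathcal N$ and let $j,k,l$ be distinct. Differentiate $\sum_mh_m(v_m)=0$, in the sense of distributions, in the directions $e_j-e_k$ and $e_j-e_l$. This gives $h_j''=0$ on the interval onto which the open set projects. Thus each $h_j$ is affine. Their sum vanishes on an open subset of $\Delta$, so the slopes agree and $a+\sum_jb_j=0$. ∎

### A.3 Local Complexity

**Lemma 3.** Let $T_1,\dots,T_n$ be i.i.d. from an atomless law $\nu$ on $\mathbb R$. Fix a nondecreasing $w:\mathbb R\to[0,1]$ and $\epsilon\ge1/n$. Let $\mathcal H$ consist of the differences $u-w$, where $u:\mathbb R\to[0,1]$ is nondecreasing and $\int|u-w|\,d\nu\le\epsilon$. Then $\mathfrak R_n(\mathcal H)\le C\sqrt{\epsilon/n}$, with a universal constant.

*Proof.* For each $y\in[0,1]$, the function $\mathbf 1\{u>y\}-\mathbf 1\{w>y\}$ equals $\pm\mathbf 1_{I_y}$. Here $I_y$ is an interval adjacent to the endpoint of the fixed half-line $\{w>y\}$. Moreover, $\int_0^1\nu(I_y)\,dy\le\epsilon$. For $\lambda\in(0,1]$, put
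$$W_y=\sup_I\Big\{\Big|n^{-1}\sum_i\sigma_i\mathbf 1_I(T_i)\Big|-\lambda\nu(I)\Big\},$$
where $I$ ranges over such intervals. Then $\mathfrak R_n(\mathcal H)\le\lambda\epsilon+\int_0^1\mathbb EW_y\,dy$.

Let $p_k=2^k/(\lambda^2n)$, and let $M_k$ be the supremum of the absolute average over intervals with $\nu(I)\le p_k$. On each side of the endpoint the intervals are nested. Given the $T_i$, the sums therefore form a simple random walk. Doob's inequality and $np_k\ge1$ yield $\mathbb EM_k^4\le Cp_k^2/n^2$. Consequently,
$$\mathbb EW_y\le\mathbb EM_0+\sum_{k\ge1}\mathbb E(M_k-\lambda p_{k-1})_+
\le\frac{C}{\lambda n}+\sum_{k\ge1}\frac{\mathbb EM_k^4}{(\lambda p_{k-1})^3}\le\frac C{\lambda n}.$$
Take $\lambda=(n\epsilon)^{-1/2}$. ∎

**Lemma 4.** Assume (A) and (B). Fix $\psi\in\mathcal F$ with $\Sigma\psi=1$, and let $\epsilon\ge1/n$. Put $\mathcal F_\epsilon=\{f\in\mathcal F:\mathbb E|\Sigma f-1|\le\epsilon\}$. Each of the classes
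$$\{\Sigma f-1:f\in\mathcal F_\epsilon\},\qquad\{f_j-\psi_j:f\in\mathcal F_\epsilon,\ \|f-\psi\|_2^2\le\epsilon\}$$
has $\mathfrak R_n\le C\sqrt{\epsilon/n}$, with $C$ independent of $\psi$.

*Proof.* We use a barycentric spanner, as in Awerbuch and Kleinberg (2008). The bounded set $\Pi(\mathcal F_\epsilon-\psi)$ spans a space of dimension $p\le\dim\mathcal N$. Choose $f^1,\dots,f^p\in\mathcal F_\epsilon$ so that the absolute determinant of the vectors $\Pi(f^l-\psi)$ is at least half its supremum. By Cramer's rule, every $f\in\mathcal F_\epsilon$ can be written as
$$f-\psi=g+h,\qquad g=\sum_lc_l(f^l-\psi),\quad|c_l|\le2,\quad\Pi h=0.$$
We have $\mathbb E|\Sigma h|\le(1+2p)\epsilon$, so (2) gives $\|h\|_1\le C\epsilon$. Since $h$ is bounded, also $\|h\|_2^2\le C\epsilon$.

Set $w_j=(1+2p)\psi_j+2\sum_lf^l_j$, which does not depend on $f$. The function
$$h_j+w_j=f_j+\Big(2p+\sum_lc_l\Big)\psi_j+\sum_l(2-c_l)f_j^l$$
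is bounded, nonnegative and nondecreasing. After rescaling, Lemma 3 bounds the complexity of each class of functions $h_j$ by $C\sqrt{\epsilon/n}$.

It remains to treat $g$. For the first class, $\Sigma g$ lies in a fixed space of dimension at most $p$, and $\mathbb E(\Sigma g)^2\le C\,\mathbb E|\Sigma g|\le C\epsilon$. For the second, $g_j$ lies in such a space, and $\|g\|_2^2\le2\|f-\psi\|_2^2+2\|h\|_2^2\le C\epsilon$. An $L^2$ ball of radius $\rho$ in a $p$-dimensional space has complexity at most $\rho\sqrt{p/n}$, by expansion in an orthonormal basis. ∎

### A.4 Proofs of Lemma 2 and Theorem 1

For Theorem 1, define the convex excess loss
$$\Lambda_f=\sum_j\Big[(\mathbf 1\{Y=j\}-f_j(V_j))^2-(\mathbf 1\{Y=j\}-\psi_j(V_j))^2\Big]+|\Sigma f-1|.$$
It satisfies
$$\mathbb E\Lambda_f=\|f-\psi\|_2^2+\mathbb E|\Sigma f-1|,\qquad|\Lambda_f|\le C,\qquad\mathbb E\Lambda_f^2\le C\,\mathbb E\Lambda_f.$$
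For $\epsilon\ge1/n$, contraction and Lemma 4 bound the complexity of $\{\Lambda_f:\mathbb E\Lambda_f\le\epsilon\}$ by $C\sqrt{\epsilon/n}$. Take $\epsilon=C'(1+x)/n$ with $C'$ large. By (3), with probability at least $1-e^{-x}$,
$$\sup_{f:\,\mathbb E\Lambda_f\le\epsilon}(\mathbb E-\mathbb P_n)\Lambda_f<\epsilon. \tag{4}$$

Both $\psi$ and $\hat f$ belong to $\mathcal M_n$, so $\mathbb P_n\Lambda_{\hat f}\le0$. Suppose that $\mathbb E\Lambda_{\hat f}>\epsilon$. Then some $f$ on the segment from $\psi$ to $\hat f$ has $\mathbb E\Lambda_f=\epsilon$, and convexity gives $\mathbb P_n\Lambda_f\le0$. This contradicts (4), and Theorem 1 follows.

For Lemma 2, repeat the argument with $\Lambda_f=|\Sigma f-1|$ and with $\psi_j$ equal to the identity on $[0,1]$. Every $f\in\mathcal M_n$ has $\mathbb P_n\Lambda_f=0$. ∎

### A.5 Proof of Theorem 2

The estimator is invariant under strictly increasing changes of the scores, so assume $|s_j-V_j|\le\delta$. Bounded marginal densities give, for all $f\in\mathcal F$ and all $t$,
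$$\mathbb E|f_j(s_j)-f_j(V_j)|\le\mathbb E[f_j(V_j+\delta)-f_j(V_j-\delta)]\le C\delta,\qquad
\Pr(\{s_j>t\}\triangle\{V_j>t\})\le C\delta. \tag{5}$$

Let $L$ be the population version of $L_n$. Nondecreasing $[0,1]$-valued functions are mixtures of indicators of half-lines, so their complexity is at most $Cn^{-1/2}$. The product $f_j(s)\mathbf 1\{s>t\}$ is again such a function. Symmetrization and contraction therefore give $\mathbb E\sup_f|L_n(f)-L(f)|\le Cn^{-1/2}$.

Put $\epsilon=n^{-1/2}+\delta+\tau$. Choose $\psi\in\mathcal F$ attaining the infimum in $\tau$ to within $n^{-1/2}$. By (5), $L(\psi)\le C\epsilon$. Hence $\mathbb EL(\tilde f)\le C\epsilon$.

Define the norm $\|h\|_*=\sum_j\sup_t|\mathbb E\,h_j(V_j)\mathbf 1\{V_j>t\}|$. It is at most $\|h\|_1$, and it is equivalent to $\|\cdot\|_1$ on the finite-dimensional space $\mathcal N$. Thus (2) implies
$$\|h\|_1\le C\big(\mathbb E|\Sigma h|+\|h\|_*\big).$$
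For $h=\tilde f-\psi$, (5) bounds the right side by $C(L(\tilde f)+\epsilon)$. Take expectations, and use (5) once more to replace $V_j$ by $s_j$. ∎

### A.6 Proof of Theorem 3: Upper Bound

Put $r=K-1$. "With high probability" means with probability tending to one. Under (C), all one- and two-dimensional marginal densities are bounded.

Let $I_0=[1/(4r),3/5]$. For $t\in[0,2/3]$, the number $(1-t)/r$ stays a fixed distance inside $I_0$. Therefore, for Borel $A\subset[0,2/3]$ with Lebesgue measure $|A|$,
$$\Pr(V_j\in A,\ V_l\in I_0\text{ for all }l\ne j)\ge c|A|. \tag{6}$$

By Lemmas 1 and 2, the following holds with high probability. Every $f\in\mathcal M_N$ has the form $f_j(t)=at+b_j+h_j(t)$, with $a+\sum_jb_j=1$, $|a|\le A_0$ for a constant $A_0$, and
$$\|h\|_1\le\frac{C\log N}N,\qquad\sum_jh_j(V_{ij})=0\ \text{ for all } i,\qquad h_j(t')\ge h_j(t)-A_0(t'-t)\ \text{ for }t'\ge t. \tag{7}$$

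Fix $\beta>r$, and choose $\theta>0$ with $1-2A_0\theta\ge r/\beta$. Set
$$H_k=\beta^k\frac{\log^3N}{N},\qquad d_k=\theta H_k,\qquad 0\le k\le k^*=\Big\lceil\sqrt{2\log N/\log\beta}\Big\rceil .$$
A *$k$-cell* is an interval in the grid of mesh $d_k$ on $[0,1]$. For large $N$, there are at most $N$ pairs of a class and a $k$-cell.

**Step 1: a sampling property.** Let $k\geq1$. Fix a class $j$ and a set $\mathcal S$ of $s\ge1$ $k$-cells in $[0,2/3]$. Fix also a set $\mathcal T$ of pairs of a class and a $(k-1)$-cell, with
$$|\mathcal T|\le s\beta^k\log N,\qquad|\mathcal T|d_{k-1}\le1/\log N. \tag{8}$$
Call a sample point a *witness* if its $j$th coordinate lies in a cell of $\mathcal S$, while each other coordinate $l$ lies in $I_0$ and in no cell $I$ with $(l,I)\in\mathcal T$.

By (6) and the bounded pair densities, a point is a witness with probability at least $sd_k(c-C/\log N)$. So the probability of having no witness is at most $\exp(-cs\beta^k\log^3N)$. There are at most $\exp(Cs\beta^k\log^2N)$ choices of $(j,\mathcal S,\mathcal T)$. Summing over $s$ and $k$, with high probability every choice has a witness.

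**Step 2: the bound on $I_0$.** Let $\mathcal B_k$ be the set of pairs $(j,I)$, with $I$ a $k$-cell, such that $|h_j(t)|\ge H_k$ for some $t\in I\cap I_0$. By (7), $|h_j|\ge(r/\beta)H_k$ throughout an adjacent cell. We take the right neighbor if $h_j(t)>0$ and the left neighbor otherwise. These cells lie in $[0,2/3]$, and each is chosen at most twice for a given class. The bound on $\|h\|_1$ therefore gives $|\mathcal B_k|d_k\le C/\log^2N$.

Suppose that $k\ge1$ and $\mathcal B_k\neq\emptyset$. For some class $j$, the adjacent cells form a set $\mathcal S$ of size $s\ge|\mathcal B_k|/(2K)$ on which $|h_j|\ge rH_{k-1}$. A witness for $\mathcal S$ and $\mathcal T=\mathcal B_{k-1}$ would have its other $r$ deviations smaller than $H_{k-1}$ in absolute value. This contradicts the zero sum in (7).

The second condition in (8) holds for this $\mathcal T$, so the first must fail. For large $N$ this gives $|\mathcal B_{k-1}|\ge\beta^k|\mathcal B_k|$. If $\mathcal B_{k^*}$ were nonempty, we would get $|\mathcal B_0|\ge\beta^{k^*(k^*+1)/2}>N$. Hence $|h_j|<H:=H_{k^*}$ on $I_0$ for every $j$.

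**Step 3: the remaining values.** Let $\delta_0=\log^2N/N$. By (6), with high probability every interval of length $\delta_0$ in $[0,2/3]$ contains the $j$th coordinate of a point whose other coordinates lie in $I_0$. At such a point, $|h_j|\le rH$. By (7),
$$h_j\le CH\ \text{ on }[0,3/5],\qquad h_j\ge-CH\ \text{ on }[\delta_0,3/5].$$

Because deviations sum to zero at each point, it remains only to show that $h_j(V_{ij})\le CH$ when $V_{ij}>3/5$. If all other coordinates of that point are at least $\delta_0$, this follows from the zero sum.

Otherwise, with high probability $V_{ij}\le1-\log^{-3}N$, since the expected number of exceptions is $O(N\delta_0\log^{-3}N)=o(1)$. Put $\delta_1=\log^{3K}N/N$, which is at most $H$ for large $N$. Consider an interval of length $\delta_1$ in $[3/5,1-\frac12\log^{-3}N]$. A point has its $j$th coordinate there, and all others at least $\delta_0$, with probability at least
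$$c\,\delta_1\log^{-3(K-2)}N=c\log^6N/N .$$
With high probability every such interval therefore contains such a coordinate. Applying (7) with one just to the right of $V_{ij}$ gives the bound.

Thus $NR_N\le C\log^3N\cdot\exp\sqrt{2\log\beta\log N}$ with high probability. Let $\beta\downarrow r$. ∎

### A.7 Proof of Theorem 3: Lower Bound

Fix $\epsilon\in(0,1)$, and define widths
$$w_g=w_0r^{-g},\qquad Nw_0=\exp\sqrt{2(1-\epsilon)\log r\log N}.$$
For any fixed $B\ge1$, summing logarithms gives
$$\prod_{g\ge0}\max(1,BNw_g)=N^{1-\epsilon+o(1)}. \tag{9}$$
Take $B$ large enough to absorb $K$ and the density bounds. Choose an integer $G=O(\sqrt{\log N})$ with $\prod_{g<G}(BNw_g)\to0$.

A *walk* of length $g$ is a sequence $(i_0,j_0,i_1,\dots,j_{g-1},i_g)$ of sample indices and classes such that $i_0=1$, $j_0\in\{1,2\}$, consecutive indices differ, consecutive classes differ, and
$$|V_{i_{l+1}j_l}-V_{i_lj_l}|<w_l\qquad(0\le l<g).$$

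We estimate probabilities by revealing points one at a time. Requiring a new point to be within $w$ of a revealed point in one coordinate costs a factor $Cw$. Two such requirements in distinct coordinates cost $Cww'$.

An *ear* on an index set $U$ is a sequence $(i_{s-1},j_{s-1},i_s,\dots,i_t,j_t,i_{t+1})$, with $1\le s\le t<G$, obeying the step constraints above. We require that $i_{s-1}\in U$, that $i_s,\dots,i_t$ are distinct and outside $U$, and that $i_{t+1}\in U\cup\{i_s,\dots,i_{t-1}\}$. The last new point $i_t$ is constrained in two distinct coordinates. Suppose $|U|\le\log N$ and condition on the points in $U$. By (9), the expected number of ears is at most
$$CG^2(|U|+G)^2\,w_0\,N^{1-\epsilon+o(1)}=N^{-\epsilon+o(1)}. \tag{10}$$

**Step 1: walks are short and self-avoiding.** Consider a walk of length at most $G$ that repeats an index or visits index $2$ or $3$. It contains an ear on $\{1,2,3\}$, unless its first step goes to $2$ or $3$, which has probability $O(w_0)$. The expected number of self-avoiding walks of length $G$ is at most $\prod_{g<G}(BNw_g)$. So, with high probability, all walks have length below $G$, repeat no index, and avoid $2$ and $3$.

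**Step 2: few indices lead to a given index.** Let $U_i$ be the set of indices on walks ending at $i$, and let $E=\lceil2/\epsilon\rceil$. Suppose that $|U_i|>EG+2$. Starting from $\{1,i\}$, we can then attach $E$ ears in succession, each time taking a maximal stretch of new indices on a walk to $i$. By (10), the expected number of such configurations, over all $i$, is at most $N^{1-E\epsilon+o(1)}\to0$. Hence, with high probability, $|U_i|\le EG+2$ for every $i$.

**Step 3: few walks lead to a given index.** This step resembles the use of tangle-free graphs in Bordenave (2020). Let $\ell=\lceil(\log N)^{1/4}\rceil$. Form a multigraph by joining two indices with an edge of color $j$ when their $j$th coordinates differ by less than $w_0$. Call a cycle *mixed* if it has between $2$ and $2\ell$ edges and uses more than one color.

With high probability no walk visits a mixed cycle. To see this, reveal the walk up to its first visit to the cycle. Then reveal the rest of the cycle, ending at a vertex where the color changes. There are at least two such vertices, so one is still unrevealed. Since $(BNw_0)^{2\ell}=N^{o(1)}$, the expected count is at most
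$$N^{1-\epsilon+o(1)}(BNw_0)^{2\ell}w_0\to0 .$$

Now take two segments of walks, each of length at most $\ell$, with the same first and last indices. Every cycle in their union is monochromatic. So every block of the union (a maximal 2-connected subgraph or a bridge) is monochromatic. Each segment changes color at every step, and therefore traces a nonbacktracking path in the vertex–block incidence tree. Such a path is determined by its endpoints, so the two segments coincide.

A walk ending at $i$ is thus determined by its length and by $i_\ell,i_{2\ell},\dots$. The number of these walks is at most
$$M=G(EG+2)^{G/\ell}=\exp\{o(\sqrt{\log N})\}.$$

**Step 4: the perturbation.** Let $T(x)=(1-|x|)_+$ and $H=w_0/(4M)$. Give a walk $\omega$ of length $g\ge1$ the coefficient
$$c(\omega)=\pm H\prod_{l<g}\Big\{-\frac1r\,T\Big(\frac{V_{i_{l+1}j_l}-V_{i_lj_l}}{w_l}\Big)\Big\},$$
with the plus sign if $j_0=1$ and the minus sign if $j_0=2$.

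For each such $\omega$ and each of the $r$ classes $j\ne j_{g-1}$, place the tent $c(\omega)T((t-V_{i_gj})/w_g)$ in class $j$. For the walk of length zero, place $HT((t-V_{11})/w_0)$ in class 1 and $-HT((t-V_{12})/w_0)$ in class 2. Let $h_j$ be the sum of the tents in class $j$.

Fix a sample index $i$. A walk $\omega$ of positive length ending at $i$ contributes $rc(\omega)$ to $\sum_jh_j(V_{ij})$ through its own tents. The tent of its prefix in class $j_{g-1}$ contributes $-rc(\omega)$. Every tent that belongs to a walk ending elsewhere, and is nonzero at $i$, arises from exactly one $\omega$ in this way. The two initial tents cancel at $i=1$. Therefore $\sum_jh_j(V_{ij})=0$ for all $i$.

At most $2M$ tents of class $j$ are nonzero at any sample point. Each has height at most $H$ and Lipschitz constant at most $Hr^{-g}/w_g=H/w_0$. Hence
$$|h_j(V_{ij})-h_j(V_{i'j})|\le|V_{ij}-V_{i'j}|,\qquad|h_j(V_{ij})|\le w_0.$$
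For large $N$, the values
$$q_{ij}=\tfrac12\{V_{ij}+h_j(V_{ij})\}+\tfrac1{2K}$$
form probability vectors and are nondecreasing in $V_{ij}$. They extend to a member of $\mathcal M_N$.

By Step 1, $h_1(V_{11})=H$ and $h_1(V_{21})=h_1(V_{31})=0$. Suppose that an affine function of $V_{i1}$ approximates $q_{i1}$ to within $R$ for $i=1,2,3$. Extrapolating from the points $2$ and $3$ gives
$$H\le2R\big(1+2/|V_{21}-V_{31}|\big).$$
With high probability $|V_{21}-V_{31}|\ge1/\log N$, so $R_N\ge H/(6\log N)$. Thus
$$\log(NR_N)\ge\sqrt{2(1-\epsilon)\log r\log N}-o(\sqrt{\log N}).$$
Let $\epsilon\downarrow0$. ∎

### A.8 Proof of Corollary 1

Apply Theorem 3 with $V=\eta_Q(X)$, and put $R=R_N+\log^2N/N$. There are $a,b$ with $a+\sum_jb_j=1$ and $|\hat q_{ij}-aV_{ij}-b_j|\le R$ for all $i,j$.

With high probability, $J(V)\ge c$, the values $V_{i1}$ span an interval of length at least $1/2$, and $\min_iV_{ij}\le R$ for each $j$. The second property gives $|a|\le C$. Since the array $V$ is feasible,
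$$J(V)\le J(\hat q)\le aJ(V)+2R,$$
so $\sum_jb_j=1-a\le CR$. Nonnegativity of $\hat q_{ij}$ at the smallest $V_{ij}$ gives $b_j\ge-CR$. It follows that $|b_j|\le CR$ and $|a-1|\le CR$. Hence $\max_{i,j}|\hat q_{ij}-V_{ij}|\le CR$.

A randomized set with expected $\hat q_i$-mass $1-\alpha$ has expected $\eta_Q(X_i)$-mass within $CKR$ of $1-\alpha$. This is the coverage claim. ∎
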